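\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[subsection]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}

\title{Periodic convolutional networks with shared biases:\\ a sharp spectral criterion for ridge approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A periodic CNN has one channel of length $d$ and circular convolutions. Its layers commute with cyclic shifts when each has a single shared bias, but Liu's construction for ridge functions uses biases that depend on the position. We determine how much of ridge approximation survives when biases are shared. Call a set of frequencies in $\Z_d$ \emph{thin} if it contains less than half of every subgroup. If the discrete Fourier spectrum of $a$ is not thin, some ridge function $g(a\cdot x)$ with $|g|\le1$ stays at uniform distance at least $1/2$ from all such networks, for every depth, filter length and continuous monotone activation. If the spectrum is thin, every continuous profile can be approximated with three-tap filters. We prove this converse for ReLU when $d$ is a power of two, and for leaky ReLU for every $d$. In these cases, the largest number of linear variables of which all continuous functions can be approximated is exactly $2\lceil d/4\rceil-2$.
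\end{abstract}

\section{Introduction}

Weight sharing allows a convolutional neural network (CNN) to treat all positions of a signal alike. On periodic signals the symmetry can be exact: a layer made of a circular convolution, one scalar bias and a pointwise activation commutes with cyclic shifts. We ask: \emph{which ridge functions can a one-channel network approximate if all its hidden layers have this symmetry?}

Liu \cite{Liu} introduced the periodic CNN and stated that it uniformly approximates every ridge function $g(a\cdot x)$ with a H\"older profile $g$. Shift equivariance motivates the architecture, but the construction isolates single entries of the signal by means of position-dependent biases. A natural strengthening is to allow only one bias per layer, as is usual in practice. We find out how far the theorem can be strengthened in this way.

The answer is arithmetic: \textbf{all ridge functions in the direction $a$ can be approximated if and only if the spectrum of $a$ contains less than half of every subgroup of $\Z_d$.} Necessity holds for all continuous monotone activations, including the sigmoid and $\tanh$, for which Liu asked whether impossibility results exist. We prove sufficiency for ReLU when $d$ is a power of two, and for leaky ReLU for all $d$. Sufficiency for ReLU at other lengths remains open.

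Thus sharing the bias destroys the ridge theorem for almost every direction. It preserves the theorem, even for functions of many linear forms, on the band of nonzero frequencies below $d/4$. The obstruction is not just a count of frequencies: the pair $\pm d/4$ already fails, however large $d$ is. Liu also proposed an obstruction involving subgroups, formulated through the Fourier series of the target on a torus. Ours concerns the discrete Fourier transform of the direction, and we use no result of \cite{Liu}.

Section 2 defines the networks. Section 3 proves the approximation theorem and the matching impossibility theorem, and then gives an explicit counterexample. Section 4 lists open questions.

Ridge functions are surveyed in \cite{Pinkus}. Zhou \cite{Zhou} proved universality for one-channel CNNs of growing length with position-dependent biases. Equivariant CNNs are universal when many channels are allowed \cite{PV,Yarotsky}, and Li, Lin and Shen \cite{LLS} used flows to obtain $L^p$ universality with two channels. These results do not identify the uniform limits of networks with one channel and shared biases. The closest methods come from narrow fully connected networks. Johnson \cite{Johnson} obtained lower bounds by perturbing layers to injective maps, and Kim, Min and Park \cite{KMP} combined this with stable self-intersections. Hwang \cite{Hwang} obtained upper bounds from Whitney embeddings and diffeomorphisms, using an extra neuron for ReLU. We follow both strategies. Our ReLU construction also borrows the view of a layer as a projection \cite{KMP}, and the idea of Hanin and Sellke \cite{HS} of enlarging a region of good approximation by small pieces. The new difficulty is that there is no spare neuron, and no entry can be treated differently from the others.

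\section{Periodic CNN Architecture}

We fix the notation for periodic signals and then define the hypothesis space.

\subsection{Prelims}

Let $d\ge2$ and $V=\R^d$, with positions indexed by $G=\Z_d$, Euclidean norm $|\cdot|$ and standard basis $(e_j)$. We write $\one$ for the all-ones vector and $\bar x$ for the mean of $x$. The group $G$ acts by powers of the shift $(Sx)_j=x_{j+1}$. The words \emph{invariant} and \emph{equivariant} refer to this action. The orbit and stabilizer of $x$ are $Gx$ and $G_x$, and $Y^H$ is the set of vectors in $Y$ fixed by a subgroup $H$. Put
\[
\hat x_k=d^{-1/2}\sum_j x_je^{-2\pi ijk/d},\qquad \spec x=\{k\in\Z_d:\hat x_k\ne0\}.
\]
The equivariant linear maps are the circulant matrices, that is, the Fourier multipliers.

For $\Lambda=-\Lambda\subset\Z_d$, let $V_\Lambda$ be the space of real signals with spectrum in $\Lambda$. It has dimension $|\Lambda|$, and the orthogonal projection $\Pi_\Lambda$ onto it is circulant. If $H$ is a subgroup and $\Gamma=H^\perp=\{k:jk\equiv0\text{ for all }j\in H\}$, then
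\begin{equation}\label{eq:fixed}
V^H=V_\Gamma,\qquad |\Gamma|=d/|H|,\qquad \dim (V_\Lambda)^H=|\Lambda\cap\Gamma|.
\end{equation}

\begin{defn}
A set $\Lambda=-\Lambda$ is \emph{thin} if $|\Lambda\cap\Gamma|<|\Gamma|/2$ for every subgroup $\Gamma$ of $\Z_d$, including $\{0\}$ and $\Z_d$.
\end{defn}

ReLU is $t\mapsto t_+=\max(t,0)$. Leaky ReLU is $t\mapsto\max(t,\varrho t)$, with $0<\varrho<1$ fixed. Scalar functions act on vectors entrywise.

\subsection{Periodic CNN with shared biases}

\begin{defn}
Fix $s\ge2$ and an activation $\sigma$. Put $h^{(0)}(x)=x$ and
\[
h^{(j)}(x)=\sigma\big(T^{(j)}h^{(j-1)}(x)-b^{(j)}\one\big),\qquad
T^{(j)}=\sum_{i=0}^sw_i^{(j)}S^{-i},\quad b^{(j)}\in\R.
\]
The hypothesis space $\mathcal H$ consists of all functions $c\cdot h^{(J)}(x)+c_0$, with arbitrary depth $J$, filters, biases, $c\in\R^d$ and $c_0\in\R$. We denote by $\F$ the closure, under uniform convergence on compact sets, of the maps $Ch^{(J)}+c_0\one$ with $C$ circulant.
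\end{defn}

This is the network of \cite{Liu} with constant bias vectors and a constant term in the output. The vector $c$ is unrestricted, so functions in $\mathcal H$ need not have any symmetry. Maps in $\F$ are equivariant, and their zeroth entries are limits of functions in $\mathcal H$. As in \cite{PV}, we pass from a function $f$ to the equivariant map $x\mapsto(f(S^jx))_j$.

\begin{lem}[cf.\ \cite{Zhou}]
For ReLU and leaky ReLU, $\F$ contains $\sigma$ and all maps $x\mapsto Cx+c_0\one$ with $C$ circulant, and it is closed under composition.
\end{lem}

\begin{proof}
A circulant is a real polynomial in $S^{-1}$, hence a product of real factors of degree at most two. On a compact set, a sufficiently negative bias makes $\sigma$ act as the identity. This adds a multiple of $\one$, which a later bias removes. Thus any circulant can be inserted between two activations. Composition passes to locally uniform limits.
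\end{proof}

\section{Main Result}

We first prove that thinness is sufficient. We then prove that it is necessary, by an independent argument, and finish with an example.

\subsection{Approximation for thin spectra}

\begin{thm}\label{thm:approx}
Let $\Lambda$ be thin. Assume that either
\begin{enumerate}
\item[(a)] $\sigma$ is leaky ReLU and $d$ is arbitrary, or
\item[(b)] $\sigma$ is ReLU and $d$ is a power of two.
\end{enumerate}
Then, for every continuous $f:V_\Lambda\to\R$, the function $f\circ\Pi_\Lambda$ is a uniform limit on compact sets of functions in $\mathcal H$.
\end{thm}

We approximate the associated equivariant map by an embedding and produce the embedding by a flow. For ReLU we obtain flows only on signals of mean zero, so a further lemma is needed to supply the mean.

\begin{lem}[Equivariant embeddings]\label{lem:embed}
Let $W\subset Y\subset V$ be invariant subspaces with $W^G=0$. Suppose that, whenever $W^H\ne0$,
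\[
\dim Y^H>2\dim W^H,\qquad \dim Y^{H'}\le\tfrac12\dim Y^H\quad\text{for all }H'\supsetneq H.
\]
Let $K\subset W$ be a closed ball about $0$. Every continuous equivariant $F:W\to Y$ is a uniform limit on $K$ of smooth equivariant embeddings $K\to Y$.
\end{lem}

\begin{proof}
We use equivariant general position, in the spirit of \cite{Wasserman}. Cover $K$ by a finite invariant family of small balls $B_i$ with centres $p_i$, each disjoint from its shifts by $G\setminus G_{p_i}$. Take a subordinate smooth partition of unity $(\psi_i)$ near $K$ that is permuted by $G$. Then $F_1=\sum_i\psi_iF(p_i)$ is equivariant and close to $F$.

Let $p\in K$ and $H=G_p$. If $p\in B_i$, then $H\subset G_{p_i}$, so $DF_1(p)$ has values in $Y^H$. The derivative at $p$ of any equivariant map commutes with $H$. It therefore maps $W^H$ into $Y^H$, and the orthogonal complement of $W^H$ into that of $Y^H$. Hence $DF_1(p)$ vanishes on this complement. Consider
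\[
\phi(p)=F_1(p)+\varepsilon p+P(p),
\]
where $P:W\to Y$ is an equivariant polynomial map of degree at most $2d$, with $\|DP\|<\varepsilon$ on $K$. Then $D\phi(p)$ is injective on the complement. So $\phi$ is an embedding unless one of the following holds for some $p\ne0$, with $H=G_p$:
\begin{enumerate}
\item[(i)] $D\phi(p)\xi=0$ for a unit vector $\xi\in W^H$;
\item[(ii)] $\phi(p)=\phi(q)$ for some $q\notin Gp$ with $\dim W^{G_q}\le\dim W^H$;
\item[(iii)] $\phi(p)\in Y^{H'}$ for some $H'\supsetneq H$.
\end{enumerate}
By interpolation followed by averaging over $G$, the vector $DP(p)\xi$ can be varied freely in $Y^H$. So can $P(p)$, with $P(q)$ held fixed. Thus (i) and (ii) impose at least $\dim Y^H$ independent linear conditions on $P$ and have at most $2\dim W^H$ parameters. Event (iii) imposes at least $\frac12\dim Y^H$ conditions and has $\dim W^H$ parameters. By Sard's theorem, almost every $P$ avoids all three. Take $\varepsilon$ and $P$ small.
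\end{proof}

Let $Y$ be an invariant subspace. Call a continuous equivariant vector field $X$ on $Y$ \emph{realizable} if, for every compact $K\subset Y$, every $\varepsilon>0$ and all small $\tau>0$, some $\Psi\in\F$ with values in $Y$ satisfies
\[
|\Psi(z)-z-\tau X(z)|\le\varepsilon\tau\qquad(z\in K).
\]
Realizable fields form a convex cone, closed under locally uniform limits. By Euler's method, the forward flow of a smooth realizable field is a limit of maps in $\F$ on any compact set where it is defined. The same holds for time-dependent fields, by freezing the field on short time intervals.

\begin{lem}[Flows for leaky ReLU]\label{lem:leaky}
For leaky ReLU, every continuous equivariant field on $V$ is realizable.
\end{lem}

\begin{proof}
Let $\mathfrak l$ be the space of smooth fields $X$ such that $\pm X$ are realizable. Commutators of flows show that $\mathfrak l$ is closed under $[X,Z]=DZ\,X-DX\,Z$. It contains $Bx$ for every circulant $B$. Every continuous monotone function on a compact interval is a uniform limit of leaky ReLU networks of width one \cite{DLJC}. Applying this to $t\pm\tau\phi(t)$ shows that $\mathfrak l$ contains the entrywise field $\phi(x)$ for every smooth $\phi:\R\to\R$.

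With $\odot$ denoting the entrywise product,
\begin{align*}
[Bx,\phi]&=\phi'\odot Bx-B\phi,\\
[[Bx,\phi],\phi]&=(\phi'^2-\phi\phi'')\odot Bx-2\phi'\odot B\phi+B(\phi\phi').
\end{align*}
For $\phi(t)=N^{-1}\psi(t)\sin Nt$, the second field tends to $\psi(x)^2\odot Bx$ as $N\to\infty$. Every smooth function is a difference of two smooth squares, so $\phi'(x)\odot Bx\in\mathfrak l$ for all $\phi$. The first identity now gives $B\phi(x)\in\mathfrak l$. For invertible $B$, conjugation by $B$ gives $\phi(Bx)\in\mathfrak l$. An equivariant field is determined by its zeroth entry, and smooth ridge functions with directions in a dense set span a dense subspace of $C(V)$.
\end{proof}

In the next three lemmas $\sigma$ is ReLU. Let $E=\{x:\bar x=0\}$, let $\Pi$ be the projection onto $E$, and put $\mu_C(z)=\max_j(Cz)_j$. For an invertible circulant $A$ and a \emph{level} $b\in\R$, the \emph{cut}
\begin{equation}\label{eq:cut}
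x\longmapsto x-A^{-1}p,\qquad p=(Ax-b\one)_+,
\end{equation}
belongs to $\F$, since it equals $A^{-1}(b\one-\sigma(b\one-Ax))$. It \emph{hits} $x$ at the positions $j$ with $p_j>0$. We write $q=\max_jp_j$.

The following lemma protects points from a later cut by changing their mean. It lets us confine a cut to a convex set.

\begin{lem}[Hiding]\label{lem:hide}
Write $z+y\one$ as $(z,y)\in E\times\R$. Let $P\subset E$ be nonempty, invariant, closed and convex. Let $X\subset V$ be compact and $\varepsilon,R>0$. There is a map $(z,y)\mapsto(z',y')$ in $\F$ such that, on $X$,
\begin{enumerate}
\item[(i)] $|z'-z|\le\varepsilon$ and $y'\ge y$;
\item[(ii)] $(z',y')=(z,y)$ if $z\in P$;
\item[(iii)] $y'\ge R$ if $\dist(z,P)\ge\varepsilon$.
\end{enumerate}
The same holds with the direction of $y$ reversed.
\end{lem}

\begin{proof}
We may assume that $y\ge0$ on $X$ and that $P$ is compact. By separation and compactness, there are $c>0$ and finitely many pairs $(C,b)$, with $C$ circulant and invertible on $E$, with the following properties. Each has $\mu_C\le b$ on $P$, and each point of $X$ with $\dist(z,P)\ge\varepsilon$ has $\mu_C(z)\ge b+2c$ for one of them. We treat the pairs in succession.

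For one pair, put $b_i=b+(n-i)\delta$, with $n$ so large that $\mu_C\le b_0$ on the current image of $X$. For $i=1,\dots,n$, apply the cut with $A(z,y)=Cz-\kappa_iy\one$ and level $b_i$, where $\kappa_1>0$ and $\kappa_{i+1}=nd\kappa_i$. This cut raises $\kappa_iy$ by $\bar p\in[q/d,q]$, lowers $\mu_C$ by $q-\bar p\ge0$, and moves $z$ by $O(q)$. Afterwards $\mu_C\le b_i+\kappa_iy$. Hence always $q\le\delta$, and points over $P$ are never hit.

A point hit by cut $i$ then has $\mu_C\ge b_i$. So at cut $i+1$ it has $q+\kappa_{i+1}y\ge\delta$, and afterwards $\kappa_{i+1}y\ge\delta/d$. For $j\ge i+2$ this gives $\kappa_jy\ge n\delta=b_0-b$, so it is not hit again. Each point is thus hit at most twice, and $z$ moves by $O(\delta)$. At the end, $\kappa_ny\ge\mu_C(z)-b$. Choose first $\delta$ and then $\kappa_1$ small. The last assertion follows by conjugation with the circulant $(z,y)\mapsto(z,-y)$.
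\end{proof}

\begin{lem}[Flows for ReLU]\label{lem:relu}
For ReLU and every $d$, every continuous equivariant field on $E$ is realizable.
\end{lem}

\begin{proof}
\emph{Step 1: available directions.} Fix $x\in E\setminus\{0\}$ and put $H=G_x$, $\Gamma=H^\perp$. For $u$ with $\spec u=\Gamma\setminus\{0\}$, let $C$ have multiplier $-d^{-1/2}/\hat u_k$ for $k\in\Gamma\setminus\{0\}$, and a large multiplier $N$ elsewhere. Then
\begin{equation}\label{eq:dir}
-C^{-1}\Pi e_j=u+O(1/N)\qquad(j\in H).
\end{equation}
The vector $Cx$ is fixed by $H$ and does not depend on $N$. Call $u$ \emph{admissible} if $Cx$ attains its maximum only on $H$. This condition is open in $E^H$ and is preserved by positive scaling.

Choose $\xi$ with spectrum $\Gamma\setminus(\{0\}\cup\spec x)$. For $u=-x\pm\xi$ we have
\[
(Cx)_j=\frac1d\sum_{k\in\spec x}e^{2\pi ijk/d},
\]
which is maximal exactly on $H$. So $-x$ is a sum of two admissible vectors. By openness, so is $v-Mx$, for every $v\in E^H$ and all large $M$.

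\emph{Step 2: local moves.} Fix an admissible unit vector $u$ and $0<\varepsilon<1$. Put $L=\langle u,\cdot\rangle$ and
\[
\mathcal K=\{v\in E:|v-L(v)u|\le\varepsilon L(v)\}.
\]
Choose $N$ so that the vectors \eqref{eq:dir} lie in the interior of this convex cone. Let $B$ be an open ball about $x$, so small that it is disjoint from its shifts by $G\setminus H$ and that all maximal entries of $Cz$ lie in $H$ for $z\in B$.

A \emph{move} is a sequence of maps $\Psi_n\in\F$ with values in $E$, uniformly bounded on compact subsets of $E$. Write $z\rightsquigarrow z'$ if $(z,z')$ is a limit point of a sequence $(z_n,\Psi_n(z_n))$ with $z_n\in E$. This relation is closed and invariant. Moves are composed term by term, and the relation of a composite is contained in the composite of the relations. For an open $H$-invariant $O\subset B$, an \emph{$O$-move} is one for which $z\rightsquigarrow z'$ implies
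\[
z'=z\ \text{ if }z\notin GO,\qquad z'\in O\cap(z+\mathcal K)\ \text{ if }z\in O.
\]
A composite of $O$-moves is an $O$-move, and it has $z\rightsquigarrow z$ only if every factor does.

We claim that for each compact $Z\subset O$ there is an $O$-move with $z\not\rightsquigarrow z$ for all $z\in Z$. By closedness and compactness, it suffices to treat $Z=\{x'\}$. Perturb $C$ slightly so that $z\mapsto(Cz)_0$ separates the points of $Gx'$. Let $P$ be the closed $r$-neighbourhood in $E$ of the convex hull of $Gx'$, and put $b=\mu_C(x')-r$. Each entry of $Cz$ has a unique maximizer on that hull. Hence $P\cap\{\mu_C\ge b\}$ shrinks to $Gx'$ as $r\to0$.

Define $\Psi_n$ as follows. Apply Lemma \ref{lem:hide} on the ball of radius $n$ in $E$, with tolerance $1/n$, lowering $y$. Then apply the cut with $A(z,y)=Cz+y\one$ and level $b$, and finally apply $\Pi$. Take $R$ so large that the points in (iii) are not hit. Then $z\rightsquigarrow z'$ implies $z'=z-C^{-1}\Pi p$ with $0\le p\le(Cz-b\one)_+$. Here $p=0$ outside $P$, and $p=(Cz-b\one)_+$ in the interior of $P$. For small $r$, only points close to $Gx'$ move, and they move by $O(r)$. Those in $B$ have $p$ supported in $H$, and $p\ne0$ at $x'$. This proves the claim.

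\emph{Step 3: prescribing the speed.} Let $\rho\ge0$ be smooth, $H$-invariant and compactly supported in $B$. For small $\tau>0$, the function $L'=L-\tau\rho$ increases strictly along nonzero vectors of $\mathcal K$. Put $\delta=\tau^2$ and
\[
O_c=\{z\in B:L(z)>c-\delta,\ L'(z)<c\}.
\]
We show that for every $t<c$ there is an $O_c$-move such that
\begin{equation}\label{eq:push}
z\in B,\quad L(z)\ge c,\quad z\rightsquigarrow z'\quad\Longrightarrow\quad L'(z')\ge t.
\end{equation}
The identity works for $t=c-\tau\max\rho$. Suppose that the supremum $t^*$ of the attainable values is less than $c$. The set $Z=\{z\in B:L\ge c,\ L'=t^*\}$ is a compact subset of $O_c\cap\operatorname{supp}\rho$. The move given by Step 2 increases $L'$ strictly at each point of $Z$. By closedness and compactness, for some $\eta>0$ it takes $B\cap\{L\ge c,\ L'\ge t^*-\eta\}$ into $\{L'\ge t^*+\eta\}$. Applying it after a move that attains $t^*-\eta$ contradicts the choice of $t^*$.

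Compose these moves, with $t=c-\delta$, while $c$ decreases in steps of $\delta$ from above $\sup_BL$ to below $\inf_BL$. Let $z\in B$ and $z\rightsquigarrow z'$. Applying \eqref{eq:push} at a level $c\in(L(z)-\delta,L(z)]$ gives $L'(z')\ge L(z)-2\delta$. If $z$ first moves at level $c$, then $L(z)>c-\delta$, and this and every later displacement end with $L'<c$. So $L'(z')\le L(z)+\delta$, which also holds if $z$ never moves. Since $z'-z\in\mathcal K$,
\begin{equation}\label{eq:speed}
|z'-z-\tau\rho(z)u|\le\varepsilon\tau\rho(z)+O(\tau^2).
\end{equation}
Extend $\rho$ invariantly and $\rho u$ equivariantly, by zero outside $GB$. A late term of the move then satisfies \eqref{eq:speed} on any prescribed compact set.

\emph{Step 4: assembly.} Let $X$ be a continuous equivariant field and $K$ a ball about $0$. For $x\ne0$, write $X(x)-M_xx$ as a sum of two admissible vectors. Choose a ball about $x$ on which $X(z)-M_xz$ varies by at most $\varepsilon$, and on which Step 3 applies to each of the two vectors with error at most $\varepsilon$. Near $0$, use $X(0)=0$ and $M_0=0$. Take a finite, smooth, invariant partition of unity $(\rho_x)$ on $K$, subordinate to the orbits of these balls. Composing the maps \eqref{eq:speed} gives
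\[
z+\tau\big(X(z)-\psi(z)z\big),\qquad \psi=\sum_xM_x\rho_x,
\]
with error at most $3\varepsilon\tau+o(\tau)$ on $K$. If $X(z)=-\phi(z)z$ with $\phi>0$ continuous and invariant, Step 1 allows $M_x=0$, so such fields are realizable. Therefore so is $\psi(z)z=Mz-(M-\psi(z))z$, where $M>\max\psi$. One more composition removes the unwanted term.
\end{proof}

\begin{lem}[Graphs]\label{lem:graph}
Let $d\ge4$ be a power of two and $U=V_{\Z_d\setminus\{0,d/2\}}$. For ReLU and every continuous equivariant $\psi:U\to U^\perp$, the map $z\mapsto z+\psi(z)$ is a uniform limit on compact subsets of $U$ of maps in $\F$.
\end{lem}

\begin{proof}
Let $\chi_j=(-1)^j$. Write $z+y\one+w\chi$ as $(z,y,w)$, now with $z\in U$, and write $\psi=f_1\one+f_2\chi$. We may assume that $\psi$ has compact support. Both $f_1$ and $f_2$ are unchanged by even shifts, and $f_2(0)=0$.

Fix a closed ball $K\subset U$ about $0$ and $0<\gamma<1$. We follow each $z_0\in K$ through a finite composition of maps in $\F$, starting from $(z_0,f_1(0),0)$. Its current image $(z,y,w)$ is called a \emph{particle}. The particle is \emph{correct} if
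\[
|y-f_1(z_0)|\le\gamma+o(1),\qquad |w-f_2(z_0)|\le\gamma+o(1).
\]
Here $o(1)$ is uniform over particles and is made arbitrarily small by the parameters of Steps 4 and 5. The number of stages is fixed before those parameters, so these errors can be added up.

We enlarge a polytope in $U$ over which all particles are correct. To advance a facet, we first set $y$ at the cost of spoiling $w$. We then set $w$ while changing $y$ only slightly.

\emph{Step 1: caps.} Sums over $k$ omit $0$ and $d/2$. Put $\|z\|=|z|+\sum_k|\hat z_k|$. Then $\|z\|=\max_{\lambda\in\mathcal L}\langle\lambda,z\rangle$, where $\mathcal L$ is the compact invariant set of all $\lambda\in U$ with
\[
\hat\lambda_k=(1+r_k)\omega_k,\qquad|\omega_k|=1,\quad r_k\ge0,\quad\sum_kr_k^2=1.
\]
Let $\nu(\lambda),v(\lambda)\in U$ have Fourier coefficients $r_k\omega_k$ and $\omega_k/(d(1+r_k))$. Thus $|\nu|=1$ and $|v|\le1$. The circulant $C$ with rows $\lambda^j=S^{-j}\lambda$ is invertible on $U$, and it maps $v(\lambda^j)$ to the projection of $e_j$ onto $U$.

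Choose $t_0>0$ so that all initial particles with $\|z\|\le2t_0$ are correct. Choose $t_1>t_0$ so that $\|z\|\le t_1-2$ on $K$. Let $M$ be a large constant depending only on $d$, and let $D>0$ be small. Constants in $O(\cdot)$ depend only on $d,t_0,t_1$. For $t\in[t_0,t_1]$, the \emph{cap} of $\lambda$ is
\[
\{z\in U:\|z\|\le t+MD,\ \langle\lambda,z\rangle\ge t-MD\}.
\]
On the cap, the nonnegative numbers $|z|-\langle\nu,z\rangle$ and $|\hat z_k|-\operatorname{Re}(\overline{\omega_k}\hat z_k)$ have sum at most $2MD$. For small $D$ this has three consequences.
\begin{enumerate}
\item[(C1)] The cap lies within $O(\sqrt D)$ of its centre $t\nu/\|\nu\|$.
\item[(C2)] If $i-j$ is odd, the distance between the caps of $\lambda^i$ and $\lambda^j$ is bounded below independently of $D,\lambda,t$. Indeed, $d$ is a power of two, so an odd shift generates $G$ and fixes no unit vector of $U$.
\item[(C3)] Put $L(z)=|z|+\sum_k\max(|\hat z_k|,\sqrt D)$. If $z'=z-\sum_jp_jv(\lambda^j)$ with $p\ge0$, and $z'$ lies in the cap of $\lambda^j$ whenever $p_j>0$, then $|z-z'|\le3d\,(L(z)-L(z'))$.
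\end{enumerate}
To check (C3), let $z'$ lie in the cap of $\lambda$. Then $\langle z',v(\lambda)\rangle\ge|z'|/(2d)-O(D)$, and $\operatorname{Re}(\overline{\omega_k}\hat z'_k)\ge0$ whenever $|\hat z'_k|\ge\sqrt D$. So every subgradient of the convex function $L$ at $z'$ has inner product at least $1/(3d)$ with $v(\lambda)$. Apply this to each $\lambda^j$.

\emph{Step 2: sweeps.} Fix $\lambda$ and $t$, let $z^*$ be the centre of the cap, and put $y^*=f_1(z^*)$, $w^*=f_2(z^*)$. For $\alpha,\beta\ne0$ we use the cuts \eqref{eq:cut} with
\[
p_j=\big((Cz)_j+\alpha(y-y^*)+\beta(\chi_jw-w^*)-c\big)_+.
\]
Such a cut replaces $z$ by $z-\sum_jp_jv(\lambda^j)$, so it moves $z$ by at most $d\bar p$. It lowers $\alpha y$ by $\bar p$. Call a hit \emph{proper} if, before and after it, $z$ lies in the cap of $\lambda^j$ for every $j$ with $p_j>0$. By (C2), these $j$ have the same parity. By equivariance, we need only describe particles hit at even positions.

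Put $m=\max_{j\text{ even}}(Cz)_j$. An even hit has $q/d\le\bar p\le q/2$. It lowers both $\alpha y$ and $\beta w$ by $\bar p$, and it lowers $m$ by $q-2\bar p\ge0$. Afterwards
\begin{equation}\label{eq:plane}
m+\alpha(y-y^*)+\beta(w-w^*)=c.
\end{equation}

A \emph{sweep to level $c$} consists of such cuts with $c$ replaced by $c_i=c+(n-i)\delta$, for $i=1,\dots,n$. One of $\alpha,\beta$ is a fixed positive number, and the other is $(-1)^i\kappa$ with $\kappa>0$. We take $n$ so large that no particle would initially be hit at $c_0$, with either sign. Let $\xi$ be the deviation, $y-y^*$ or $w-w^*$, whose coefficient alternates. Let $u$ be $m$ plus the term in \eqref{eq:plane} with the fixed coefficient. Let $\Sigma$ be the sum of $\bar p$ over a particle's hits so far in the sweep.

Suppose that a particle has only even hits and is not otherwise moved. After cut $i$ it satisfies
\begin{equation}\label{eq:wedge}
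u+(-1)^i\kappa\xi\le c_i,\qquad u-(-1)^i\kappa\xi\le c_{i-1},
\end{equation}
because that cut lowers the second expression by $q-2\bar p\ge0$. Hence a hit at cut $i$ has $\bar p\le q/2\le\delta$, and requires $(-1)^i\kappa\xi>-\delta/2$ beforehand. It therefore either moves $\kappa\xi$ towards zero by $\bar p$ without changing its sign, or ends with $|\kappa\xi|\le2\delta$. We conclude:
\begin{enumerate}
\item[(W)] Up to an error $2\delta/\kappa$, the value of $\xi$ stays between $0$ and its initial value $\xi_0$, and it equals $0$ once $\Sigma\ge\kappa|\xi_0|$.
\end{enumerate}

\emph{Step 3: the induction.} Choose $\lambda_1,\dots,\lambda_N\in\mathcal L$ so that the functions $\mu_l(z)=\max_j\langle\lambda_l^j,z\rangle$ satisfy $\|z\|\le(1+D/(4t_1))\max_l\mu_l(z)$. Choose $\alpha_0,\theta,\eta>0$ with
\[
\alpha_0(2\max|f_1|+2)\le D,\qquad\theta\le\alpha_0\gamma/8,\qquad\eta=\theta/(6N),
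\]
and with $\theta/D$ small in terms of $d$.

We maintain the assertion that every particle whose current $z$ lies in $P=\{\mu_l\le b_l\text{ for all }l\}$ is correct. It holds initially with all $b_l=t_0$. One \emph{stage} raises a single $b_l$ by $\theta$ and then lowers all bounds by $3\eta$. A round of $N$ stages, one for each $l$, changes a common bound $t$ to $t+\theta/2$. During that round we use the caps with parameter $t$, and all the polytopes lie in $\{\|z\|\le t+D\}$. We stop when $t\ge t_1-1$.

We shall check that all hits in the sweeps are proper, and that all other operations move $z$ by $o(1)$ in total. This controls the drift. At both ends of a proper hit, $L(z)=t+O(\sqrt D)$, and $t$ never decreases. Summing (C3) from a particle's first hit to its latest one gives
\begin{equation}\label{eq:drift}
|z-z_0|=O(\sqrt D)
\end{equation}
at all times. Together with (C1), for small $D$ this shows that a particle with an even hit satisfies
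\begin{equation}\label{eq:target}
|y^*-f_1(z_0)|\le\gamma/2,\qquad|w^*-f_2(z_0)|\le\gamma/2.
\end{equation}
It also shows that every particle ends over the last polytope. Since $\gamma$ and $D$ can be arbitrarily small, it remains only to carry out one stage.

Fix $l$, and put $\lambda=\lambda_l$ and $b=b_l$. For $i=1,2,3$, let $P^{(i)}$ be obtained from $P$ by raising $b_l$ by $\theta$ and lowering all bounds by $i\eta$. We must make all particles over $P^{(3)}$ correct.

\emph{Step 4: setting $y$.} Let $R\ge1$ bound $|y-y^*|$ and $|w|+|w^*|$ for all particles. Sweep to level $b-\theta$, with $\beta>0$ fixed and $\alpha=(-1)^i\kappa$. Choose $\beta,\kappa,\delta$ in this order so that $\beta R$, $\kappa R/\beta$ and $\delta/\kappa$ are $o(1)$. Put
\begin{gather*}
\tilde u=\max_j\big((Cz)_j+\beta(\chi_jw-w^*)\big),\\
Z_i=\{(z,w):\|z\|\le t+3D-iD/n,\ \tilde u\le c_{i-2}\}.
\end{gather*}
These are invariant convex subsets of $E$. Before cut $i$, apply Lemma \ref{lem:hide} to $Z_i$. Lower $(-1)^iy$ so far that particles at distance at least $\varepsilon$ from $Z_i$ escape that cut. Choose $\varepsilon$ so that $n\varepsilon=o(1)$ and the $2\varepsilon$-neighbourhood of each $Z_{i+1}$ lies in $Z_i$. Just before being hit by cut $i$, a particle therefore lies over $Z_{i-1}$.

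We claim that a particle within $\varepsilon$ of $Z_i$ before the $i$th hiding has $|y-y^*|\le R$. This holds for $i=1$. Consider such a particle for the index $i+1$. If cut $i$ missed it, then it was over $Z_i$ before the $i$th hiding, so it has not changed. If cut $i$ hit it, then $(-1)^i(y-y^*)$ was at most $R$ and has only decreased. Cuts do not increase $\tilde u$, so the new value is $(c_i-\tilde u)/\kappa\ge-3\delta/\kappa\ge-R$. This proves the claim.

Next we show, by induction over a particle's hits, that they are proper, that they have one parity, say even, and that $\Sigma\le4D$. Before a hit we have $\|z\|\le t+3D$ and $\beta|w|\le\Sigma+o(1)$. By the claim, $(Cz)_j\ge t-5D$ at each position hit. The particle has moved by $O(D)$ since its first hit, so (C2) shows that the parity is unchanged. After the hit, \eqref{eq:plane} gives
\begin{equation}\label{eq:total}
\Sigma=m-c_i+o(1)\le m-b+\theta+o(1).
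\end{equation}
Since $m\le t+3D$, we get $\Sigma\le4D$. The displacement is at most $4dD$, so the hit is proper if $M$ is large.

Now let a particle end this sweep over $P^{(1)}$. By \eqref{eq:total}, $\Sigma\le2\theta+o(1)$. It has thus moved by $O(\theta)$, and it had $\|z\|\le t+2D$ throughout. By induction, \eqref{eq:wedge} puts it over $Z_i$ before each hiding, so no hiding moves it and (W) applies. Odd positions do not affect this argument. Before the first hit they obey the same inequalities, and afterwards $(Cz)_j<t-MD$ at these positions, by (C2). There are two cases.
\begin{enumerate}
\item[(A)] $\Sigma\le\kappa R$. Then $z$ and $w$ have changed by $o(1)$, and $\mu_l(z)\le b-\theta+o(1)$ by \eqref{eq:wedge}. So the particle started over $P$ and was correct. By (W) and \eqref{eq:target}, it is still correct.
\item[(B)] $\Sigma>\kappa R$. Then $y=y^*+o(1)$ by (W), and $m\ge b-\theta-o(1)$ by \eqref{eq:total}.
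\end{enumerate}
In both cases $y$ has the required accuracy.

\emph{Step 5: setting $w$.} Let $R'$ bound $|w|+|w^*|+1$ after Step 4. Sweep to level $b-2\theta$, with $\alpha=\alpha_0$ and $\beta=(-1)^i\kappa$. Choose the new parameters so that $\kappa R'$ and $\delta/\kappa$ are $o(1)$. Before this sweep, apply Lemma \ref{lem:hide} once, to $P^{(2)}\times\R\subset E$, with tolerance $o(1)$. Lower $y$ so far that the particles in (iii) escape the whole sweep.

Only particles of types (A) and (B) can be hit. They have $\alpha_0(y-y^*)\le D$ and $m\le b+\theta$, and even hits increase neither quantity. We again argue by induction over hits. By (W), $\kappa|w|=o(1)$, so $(Cz)_j\ge t-2D$ at each position hit. After an even hit, \eqref{eq:plane} gives
\begin{equation}\label{eq:ylow}
\alpha_0(y-y^*)\ge-4\theta.
\end{equation}
Hence $\Sigma\le D+4\theta\le2D$, and $z$ moves by at most $2dD$. For large $M$, the particle is therefore in the relevant caps at its next hit. By (C2), all its hits have one parity, and they are proper.

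Let a particle end over $P^{(3)}$. If it was not hit, it was not moved by the hiding either. It is not of type (B), for otherwise it would have been hit. So it is of type (A) and is correct.

If it was hit, its final $y$ lies between $y^*-\gamma/2$ and its value after Step 4, by \eqref{eq:ylow}. So $y$ is accurate by \eqref{eq:target}. In case (A), $w$ remains accurate by (W). In case (B) there are two possibilities. If the hiding moved the particle, it has travelled from outside $P^{(2)}$ into $P^{(3)}$. Otherwise $u=m+\alpha_0(y-y^*)$ has fallen by at least $\theta-o(1)$, and each hit lowers $u$ by at most $d\bar p$. Either way, $\Sigma$ is at least a fixed positive multiple of $\eta$, which exceeds $\kappa R'$. So $w=w^*+o(1)$ by (W), and the particle is correct. This completes the stage.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Let $W=V_\Lambda$, which we may assume is nonzero, and let $F(x)=(f(S^jx))_j$ for $x\in W$. Since $\Pi_\Lambda\in\F$, it suffices to approximate $F$ by maps in $\F$ on a ball $K\subset W$ about $0$. Thinness gives $0\notin\Lambda$, so $W^G=0$.

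Let $Y_0=V$ in case (a) and $Y_0=E$ in case (b). We first show that every smooth equivariant embedding $\phi:K\to Y_0$ can be approximated. The maps
\[
\phi_t(p)=\frac{\phi(tp)-\phi(0)}t\quad(0<t\le1),\qquad\phi_0=D\phi(0),
\]
form a smooth family of equivariant embeddings. Here $\phi_0$ is the restriction of a circulant, and $\phi(0)$ is a multiple of $\one$. Since $(p,t)\mapsto(\phi_t(p),t)$ is an embedding, the velocity of the family extends to a smooth, compactly supported, time-dependent field on $Y_0$. Averaging over $G$ makes this field equivariant. Its flow carries $\phi_0$ to $\phi_1$, and Lemma \ref{lem:leaky} or \ref{lem:relu} approximates that flow.

In case (a), Lemma \ref{lem:embed} applies with $Y=V$, by \eqref{eq:fixed}. This finishes that case.

In case (b), thinness also excludes $d/2$, so $W\subset U$. If $r=|\Lambda\cap\Gamma|>0$, then $r$ is even, and both $2r$ and $|\Gamma|$ are multiples of four. Hence
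\[
2r\le|\Gamma|-4<|\Gamma|-2=\dim U^H\qquad(\Gamma=H^\perp).
\]
Enlarging $H$ at least halves $\dim U^H$. So Lemma \ref{lem:embed} gives an embedding $\phi:K\to U$ close to the $U$-component of $F$. By Tietze's theorem and averaging, the other component of $F$ equals $\psi\circ\phi$ on $K$, for a continuous equivariant $\psi:U\to U^\perp$. Approximate $\phi$ as above, and then apply Lemma \ref{lem:graph}.
\end{proof}

\subsection{Impossibility for all other spectra}

The lower bound needs no restriction on $d$, and one profile defeats all monotone activations at once.

\begin{thm}\label{thm:lower}
Let $a\in\R^d$, and suppose that $\spec a$ is not thin. There is a Lipschitz function $g:\R\to[-1,1]$ such that
\[
\sup_{x\in[0,1]^d}|f(x)-g(a\cdot x)|\ge\tfrac12
\]
for every continuous monotone $\sigma$, every filter length and every $f\in\mathcal H$.
\end{thm}

\begin{proof}
Choose a subgroup $\Gamma$ of order $m$ such that $\Lambda=\Gamma\cap\spec a$ has at least $p=\lceil m/2\rceil$ elements. Passing to a smaller subgroup, we may assume that $\Lambda$ generates $\Gamma$. Identify $V_\Gamma$, the space of $m$-periodic signals, with $\R^m$, and put $W=V_\Lambda$.

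The $m$ coordinate functionals on $W$ are nonzero and distinct. So there are arbitrarily small $y,y'\in W$ whose $2m$ entries are all different. By the Vandermonde determinant, any $p$ consecutive coordinate functionals on $W$ are independent. Hence there are linear maps $\ell,\ell':\R^m\to W$ with
\[
\ell(t)_j=t_j\quad(0\le j<p),\qquad\ell'(t)_j=t_j\quad(p\le j<m).
\]
The circulant $(Ax)_j=a\cdot S^jx$ is invertible on $W$. For $t\in[-1,1]^m$, put
\[
x(t)=\tfrac12\one+(A|_W)^{-1}(y+\delta\ell(t)),\qquad
x'(t)=\tfrac12\one+(A|_W)^{-1}(y'+\delta\ell'(t)).
\]
For small $\delta$, these points lie in $V_\Gamma\cap[0,1]^d$, and the $2m$ entries of $Ax(t)$ and $Ax'(t)$ range over disjoint closed intervals. In particular $x(t)\ne x'(t)$. We may prescribe $g$ separately on these intervals. Choose it piecewise linear, with $|g|\le1$, so that
\begin{align*}
g(Ax(t))&=(t_0,\dots,t_{p-1},0,\dots,0),\\
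g(Ax'(t))&=(0,\dots,0,-t_p,\dots,-t_{m-1}).
\end{align*}

Suppose that some $f\in\mathcal H$ has error less than $1/2$. Because the biases are shared,
\[
\Phi(x)=(f(S^jx))_j=Ch^{(J)}(x)+c_0\one
\]
for a circulant $C$. Each entry of $\Phi(x)$ approximates the corresponding entry of $g(Ax)$ on the cube, with error less than $1/2$. Perturb $\sigma$ to a strictly monotone function, and perturb all the circulants to invertible ones. This preserves the strict error bound and equivariance, and it makes $\Phi$ injective.

An equivariant map preserves $V_\Gamma$. So $\Theta(t)=\Phi(x(t))-\Phi(x'(t))$ takes values in $V_\Gamma=\R^m$, and $|\Theta(t)_j-t_j|<1$ for all $j$. By Brouwer's theorem, $t\mapsto t-\Theta(t)$ has a fixed point in $[-1,1]^m$. There $\Phi(x(t))=\Phi(x'(t))$, which contradicts injectivity.
\end{proof}

\begin{cor}[The criterion and the number of variables]
In cases (a) and (b) of Theorem \ref{thm:approx}, all functions $g(a_1\cdot x,\dots,a_r\cdot x)$ with $g$ continuous are uniform limits on $[0,1]^d$ of functions in $\mathcal H$ if and only if $\bigcup_i\spec a_i$ is thin. The largest number of linearly independent $a_i$ with this property is $2\lceil d/4\rceil-2$.
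\end{cor}

\begin{proof}
A generic linear combination of the $a_i$ has spectrum $\bigcup_i\spec a_i$, so the two theorems give the equivalence. A thin set contains no $k$ with $k=-k$. Its size is thus even and less than $d/2$, hence at most $2\lceil d/4\rceil-2$. The band $\{k:0<|k|<d/4\}$ has this size. It is thin, because it meets the subgroup of order $m$ in $2\lceil m/4\rceil-2<m/2$ points.
\end{proof}

\begin{rem}[Geometric meaning]
With shared biases, computing one ridge function forces the network to compute all its shifts. On $m$-periodic inputs, their values trace a surface with $|\Gamma\cap\spec a|$ parameters in $\R^m$. When the number of parameters reaches $m/2$, the surface can cross itself stably, which a limit of injective maps cannot do.
\end{rem}

\subsection{A concrete counterexample}

The obstruction already occurs for one sinusoid and a cubic profile. Let $4\mid d$ and
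\[
a_j=\frac2d\cos\frac{\pi j}2,\qquad g(t)=t^3+t^2-t.
\]
The spectrum $\{\pm d/4\}$ is exactly half of the subgroup of order four. We show that every $f\in\mathcal H$, for every continuous monotone activation, satisfies
\[
\sup_{x\in[-2,2]^d}|f(x)-g(a\cdot x)|\ge\tfrac16.
\]

On signals $x=(u,v,-u,-v,\dots)$ we have $a\cdot S^jx=x_j$. The target map is therefore $(g(u),g(v),g(-u),g(-v))$, repeated periodically. The half-sum and half-difference of its entries $0$ and $2$ trace the nodal cubic $(u^2,u^3-u)$. Compare its two branches at
\[
u=\sqrt{1+q+p},\qquad u'=-\sqrt{1+q-p},\qquad|p|,|q|\le\tfrac14.
\]
The difference is
\[
\Big(2p,\ (q+p)\sqrt{1+q+p}+(q-p)\sqrt{1+q-p}\Big).
\]
On $p=\pm\frac14$, the first component is $\pm\frac12$. On $q=\pm\frac14$, the second has the sign of $q$ and modulus at least $1/(2\sqrt2)>\frac13$. Treat $v,v'$ in the same way, with two further parameters.

An error below $\frac16$ changes each of the four components by less than $\frac13$, so these signs persist. By the Poincar\'e--Miranda theorem, the injective map $\Phi$ from the preceding proof would identify two distinct inputs. This proves the bound. In contrast, if $d\ge8$ is a power of two, ReLU networks approximate every continuous profile in the direction $a_j=\cos(2\pi j/d)$.

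\paragraph{Summary.} With shared biases, ridge approximation fails as soon as the spectrum of the direction fills half of some subgroup. This is the only obstruction for leaky ReLU, and for ReLU when the length is a power of two.

\section{Further Questions and Future Work}

\begin{itemize}
\item \textbf{ReLU at other lengths.} Theorem \ref{thm:lower} and Lemma \ref{lem:relu} hold for every $d$. We used powers of two in (C2) and to obtain two spare dimensions. Is thinness sufficient for ReLU at every length?

\item \textbf{Smooth activations.} The impossibility theorem covers the sigmoid and $\tanh$. Does the converse hold for them?

\item \textbf{Depth.} Our constructions use compactness and give no rate. How does the required depth depend on the accuracy, and on how close the spectrum comes to half of a subgroup?

\item \textbf{Individual profiles.} When the spectrum is not thin, some profiles remain approximable, for example $g(t)=t_+$. Can they be described through the self-intersections of the associated equivariant map?
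\end{itemize}

\end{document}
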